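\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\oh}{\overline{\mathbf{h}}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\U}{\hat{U}_n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Short Convergence Proofs for\\ Gossip Estimation of $U$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GoSta algorithms of Colin, Bellet, Salmon and Cl\'emen\c{c}on allow a network to estimate an average over all pairs of its observations through exchanges between neighbors. Their main guarantee is that the bias after $t$ iterations is $O(1/t)$ in the synchronous setting and $O(\log t/t)$ in the asynchronous one. This paper gives short, self-contained proofs of both bounds, with no auxiliary network and no block transition matrices. The synchronous bound reduces to two geometric series and comes out with a smaller constant. The asynchronous bound reduces to a scalar recursion, whose leading term has mean exactly zero because the sampled edges are exchangeable. This argument also accounts for the randomness of the local clocks, which the original proof replaces by their means.
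\end{abstract}

\section{Introduction}

Many quantities used in data analysis, such as the sample variance or the within-cluster point scatter, are averages over pairs of observations. These $U$-statistics are hard to compute when each observation sits on a different node of a network, since no node initially holds a pair. The GoSta algorithms of Colin, Bellet, Salmon and Cl\'emen\c{c}on \cite{CBSC15} solve this problem with two gossip operations: neighbors swap observations, which creates new pairs, and they average their estimates, which creates agreement. The main results of \cite{CBSC15} bound the bias of the estimates by $O(1/t)$ when the nodes share a clock and by $O(\log t/t)$ when they do not. Both are derived from the spectral analysis of a ``phantom network'' with $n+n^2$ nodes.

In this paper, we prove both results directly, for the same algorithms and under the same assumptions. In the synchronous setting, it is enough to notice that averaging cannot increase the error caused by the swaps. In the asynchronous setting, the difficulty is that the step sizes are random and depend on the whole past. We therefore condition on the current activation counts and on the \emph{future} edges. All later step sizes are then known, and the current one has mean exactly $1/t$ at every node.

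Section~\ref{sec:background} sets up the problem and Section~\ref{sec:related} discusses earlier work. In Section~\ref{sec:gosta}, we derive one identity for the error of each algorithm, state the theorems and compare our arguments with the original ones. The appendix completes the proofs.

\section{Background}
\label{sec:background}

\subsection{Definitions and Notations}

We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $I_n$ for the identity matrix. A vector is \emph{centered} if its coordinates sum to zero. The norm $\|\cdot\|$ is the $\ell_2$ norm of the entries, for vectors and for matrices (see Remark~\ref{rk:norm}). For a random scalar or vector $V$, we set $\|V\|_{L^q}=(\E\|V\|^q)^{1/q}$.

The network is a simple undirected graph $G$ with vertex set $[n]$ and $m$ edges.\footnote{In \cite{CBSC15}, edges are counted in both directions, so that $|E|=2m$ there.} It is assumed throughout to be connected and non-bipartite. In particular it contains a cycle, so $m\ge n\ge 3$. Its Laplacian is the symmetric matrix $L$ such that $v^\top Lv$ is the sum of $(v_i-v_j)^2$ over the edges $\{i,j\}$. By connectivity, the second smallest eigenvalue $\beta$ of $L$ is positive.

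Let $\eps_1,\eps_2,\dots$ be independent edges, uniformly distributed in $G$. Let $S_t$ be the matrix that exchanges the two coordinates in $\eps_t$, and $A_t=(I_n+S_t)/2$ the matrix that averages them. We define
\[
W_1=\E S_t=I_n-\frac{L}{m},\qquad W_2=\E A_t=I_n-\frac{L}{2m},\qquad c=\frac{\beta}{2m}.
\]
Thus $1-c$ is the second largest eigenvalue of $W_2$, and $c$ is the constant $c(G)$ of \cite{CBSC15}. The matrices $S_t$, $A_t$, $W_1$ and $W_2$ are symmetric, fix $\one$, map centered vectors to centered vectors and do not increase norms.

\subsection{Problem Statement}

Node $k$ holds a fixed observation $X_k$. Given a symmetric real function $H$ with $H(X,X)=0$ for all $X$, the nodes must estimate
\[
\U=\frac1{n^2}\sum_{k,l=1}^n H(X_k,X_l).
\]
Let $\bH=(H(X_k,X_l))_{k,l}$ and let $\oh=\bH\one/n$ be the vector of its row means. We set
\[
a=\oh-\U\one,\qquad \bR=\bH-\oh\one^\top,
\]
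and write $r_k^\top$ for the $k$-th row of $\bR$. The vectors $a,r_1,\dots,r_n$ are centered, and $\|\bR\|\le\|\bH\|$.

\section{Related Work}
\label{sec:related}

Randomized gossip averaging was analyzed by Boyd et al.\ \cite{BGPS06}, and our Lemma~\ref{lma:spectral} is a version of their spectral estimates. Pelckmans and Suykens \cite{PS09} proposed to swap observations in order to estimate the row means $\oh$ (U1-gossip) and $\U$ itself (U2-gossip). The algorithms and the two rates studied here are due to Colin et al.\ \cite{CBSC15}. The same authors recently returned to GoSta and added bounds on its expected error and variance \cite{CBCS26}. We have not been able to consult the proofs of that article, so our detailed comparisons are with \cite{CBSC15}.

The closest other analyses concern algorithms that swap but do not average. Our row-by-row estimate of the swapping error is the one used for U1-gossip and, by van Elst, Colin and Cl\'emen\c{c}on, for rank estimation \cite{ECC25a}. For asynchronous rank estimation, these authors control the local counters by a Taylor expansion and obtain an expected absolute error of $O(1/\sqrt t)$ \cite{ECC25b}.

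Our asynchronous proof draws on three further known ideas. Separating the network average from the disagreement between nodes is standard in distributed stochastic approximation; see Bianchi, Fort and Hachem \cite[Theorem~4]{BFH13} for deterministic step sizes. The asymptotic principle that step sizes based on local counts compensate for unequal activation rates goes back to Borkar \cite{Bor98}. Finally, the symmetry behind Lemma~\ref{lma:symmetry}(i) is that of the backward martingale proof of the law of large numbers \cite[Section~4.7]{Dur19}. Our contribution is to use this symmetry for GoSta, where it controls both the step sizes and the swapped observations.

\section{Analysis of the GoSta Algorithms}
\label{sec:gosta}

In both algorithms, node $k$ keeps an estimate $Z_k(t)$ and an auxiliary observation $Y_k(t)$, with $Z_k(0)=0$ and $Y_k(0)=X_k$. Iteration $t$ first updates the vector $\bZ$ of estimates, and ends with the two nodes of $\eps_t$ swapping their auxiliary observations.

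Let $g_k(t)=H(X_k,Y_k(t))$ be the value available to node $k$ after $t$ swaps. The vector $(H(X_k,Y_l(t)))_{l\in[n]}$ is obtained by applying $S_t\cdots S_1$ to the $k$-th row of $\bH$, which is $\overline h_k\one+r_k$. Reading its $k$-th coordinate gives
\begin{equation}
\label{eq:g}
g(t)=\U\one+a+b(t),\qquad\text{where } b_k(t)=[S_t\cdots S_1r_k]_k .
\end{equation}
There are thus two sources of bias: $a$, which is removed by averaging, and $b(t)$, which is removed by swapping.

\subsection{Synchronous Setting}

At iteration $t$ of GoSta-sync, every node adds its current value to a running average, after which the two nodes of $\eps_t$ average their estimates:
\begin{equation}
\label{eq:sync}
\bZ(t)=A_t\Big(\frac{t-1}{t}\,\bZ(t-1)+\frac1t\,g(t-1)\Big).
\end{equation}
Let $x(t)=t\,(\E\bZ(t)-\U\one)$. Since $A_t$ is independent of $\bZ(t-1)$ and $g(t-1)$, equations \eqref{eq:g} and \eqref{eq:sync} give $x(t)=W_2\big(x(t-1)+a+\E b(t-1)\big)$. As $x(0)=0$,
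\begin{equation}
\label{eq:sync_error}
x(t)=\sum_{s=0}^{t-1}W_2^{\,t-s}\big(a+\E b(s)\big).
\end{equation}
Each of the two terms contributes a geometric series, which leads to the following result.

\begin{theorem}
\label{thm:sync}
Let $G$ be connected and non-bipartite. The estimates of GoSta-sync satisfy, for every $t\ge1$,
\[
\big\|\E\bZ(t)-\U\one\big\|\le\frac1{ct}\big\|\oh-\U\one\big\|+\frac1{2ct}\big\|\bH-\oh\one^\top\big\|.
\]
In particular, $\E Z_k(t)\to\U$ for every $k\in[n]$.
\end{theorem}

The proof is completed in Appendix~\ref{app:sync}. The statement implies \cite[Theorem~1]{CBSC15}, which has the same first term and the larger coefficient $2/(ct)+e^{-ct}$ in the second.

\paragraph{Comparison to the original proof.}
The proof in \cite{CBSC15} builds $n$ copies of $G$, forms a block transition matrix of size $n+n^2$, diagonalizes its diagonal blocks using Kronecker products, and expands the result into four terms. Much of this work tracks the joint action of averaging and swapping on $\bR$. That is unnecessary: the sequence $\|\E b(s)\|$ is already summable, so the factor $W_2^{\,t-s}$ in front of it can be discarded.

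\begin{remark}
\label{rk:norm}
Take the complete graph and $\bH=\one\one^\top-I_n$. Then $a=0$, $\|\bR\|=\sqrt{n-1}$ and $\E b(s)=-(1-2c)^s(1-1/n)\one$, so $\|x(t)\|\to\sqrt{1-1/n}\,\|\bR\|/(2c)$. Hence the factor $1/2$ in Theorem~\ref{thm:sync} cannot be replaced by a smaller universal constant. Since $\bR$ has operator norm $1$ here, the example also shows that the matrix norm in \cite[Theorem~1]{CBSC15} cannot be read as the operator norm.
\end{remark}

\subsection{Asynchronous Setting}

Let $N_k(t)$ be the number of edges among $\eps_1,\dots,\eps_t$ that contain $k$.\footnote{In the notation of \cite{CBSC15}, $N_k(t)=p_km_k(t)$, where $p_k$ is the activation probability of node $k$ and $m_k(t)$ is its local estimate of $t$.} At iteration $t$ of GoSta-async, only the two nodes of $\eps_t$ are active. They average their estimates, and each of them then moves a fraction $1/N_k(t)$ of the way towards $g_k(t-1)$. In vector form,
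\begin{equation}
\label{eq:async}
\bZ(t)=A_t\bZ(t-1)+\diag(\gamma(t))\big(g(t-1)-A_t\bZ(t-1)\big),
\end{equation}
where
\[
\gamma_k(t)=
\begin{cases}
\mathbb I_{\{k\in\eps_t\}}/N_k(t)&\text{if }N_k(t)\ge1,\\
1/t&\text{if }N_k(t)=0.
\end{cases}
\]
The value chosen in the second case has no effect on the algorithm. Indeed, a node that has never been active has $[A_t\bZ(t-1)]_k=0$ and $g_k(t-1)=H(X_k,X_k)=0$.

Write $\bZ(t)=(\U+z(t))\one+d(t)$ with $d(t)$ centered. The scalar $z(t)$ is the error of the network average, and $d(t)$ is the disagreement. Let $\og(t)=\one^\top\gamma(t)/n$. Averaging the coordinates of \eqref{eq:async} and using \eqref{eq:g}, we get
\[
z(t)=(1-\og(t))\,z(t-1)+\frac1n\,\gamma(t)^\top\big(a+b(t-1)-A_td(t-1)\big).
\]
Since $\og(1)=1$, the solution of this recursion is
\begin{equation}
\label{eq:async_error}
z(t)=\frac1n\sum_{s=1}^t w_{s,t}\,\gamma(s)^\top\big(a+b(s-1)-A_sd(s-1)\big),
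\qquad w_{s,t}=\prod_{u=s+1}^t(1-\og(u)).
\end{equation}
We will see that the three parts of the $s$-th summand have expectations $0$, $O(\rho^{s/4}/t)$ for some $\rho<1$, and $O(1/(st))$. Summing over $s$ yields \cite[Theorem~2]{CBSC15}:

\begin{theorem}
\label{thm:async}
Let $G$ be connected and non-bipartite. There is a constant $c'(G)>0$, depending only on $G$, such that the estimates of GoSta-async satisfy, for every integer $t\ge2$,
\[
\big\|\E\bZ(t)-\U\one\big\|\le c'(G)\,\frac{\log t}{t}\,\|\bH\|.
\]
In particular, $\E Z_k(t)\to\U$ for every $k\in[n]$.
\end{theorem}

The proof is completed in Appendix~\ref{app:async}.

\paragraph{Comparison to the original proof.}
The argument of \cite{CBSC15} again uses the phantom network. It expands products of time-dependent matrices in the eigenbasis of $L$, obtains five error terms, and bounds the resulting single and double sums by splitting them at a burn-in time. In \eqref{eq:async_error}, the weights $w_{s,t}$ are scalars, and a harmonic sum is enough to bound them.

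That argument also leaves a gap. It replaces $1/N_k(t)$ by $1/\E N_k(t)$, and it multiplies expected transition matrices although the counts make them dependent. The resulting formula for $\E\bZ(t)$ is not exact. For instance, on the triangle with $\bH=\mathbf 1_3\mathbf 1_3^\top-I_3$, it gives $\E Z_k(2)=\frac12\E g_k(1)=1/3$. In fact $Z_k(2)$ equals $1/2$ if $k\in\eps_1\cap\eps_2$ and $0$ otherwise, so $\E Z_k(2)=2/9$. Identity \eqref{eq:async_error} holds for every sequence of edges, and Lemma~\ref{lma:symmetry} deals with the dependence.

\begin{remark}
Non-bipartiteness is used only to ensure that $m\ge n\ge3$. Both theorems therefore hold on every connected graph that contains a cycle, including two-dimensional grids.
\end{remark}

\section{Conclusion}

We have derived both convergence rates of GoSta directly from the update rules. The synchronous rate needs only the spectral gap and the triangle inequality. The asynchronous rate rests on one more observation: the activation counts do not depend on the order in which the edges were drawn. The logarithm in Theorem~\ref{thm:async} comes only from the disagreement term of \eqref{eq:async_error}, so a finer study of the rate can concentrate on that term.

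\begin{thebibliography}{10}

\bibitem{BFH13}
P.~Bianchi, G.~Fort and W.~Hachem.
Performance of a distributed stochastic approximation algorithm.
\emph{IEEE Transactions on Information Theory}, 59(11), 2013. arXiv:1203.1505.

\bibitem{Bor98}
V.~S. Borkar.
Asynchronous stochastic approximations.
\emph{SIAM Journal on Control and Optimization}, 36(3), 1998.

\bibitem{BGPS06}
S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah.
Randomized gossip algorithms.
\emph{IEEE Transactions on Information Theory}, 52(6), 2006.

\bibitem{CBCS26}
I.~Colin, A.~Bellet, S.~Cl\'emen\c{c}on and J.~Salmon.
On gossip algorithms for machine learning with pairwise objectives.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2603.24128.

\bibitem{CBSC15}
I.~Colin, A.~Bellet, J.~Salmon and S.~Cl\'emen\c{c}on.
Extending gossip algorithms to distributed estimation of $U$-statistics.
In \emph{Advances in Neural Information Processing Systems 28}, 2015. arXiv:1511.05464.

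\bibitem{Dur19}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, fifth edition, 2019.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem{PS09}
K.~Pelckmans and J.~Suykens.
Gossip algorithms for computing $U$-statistics.
In \emph{IFAC Workshop on Estimation and Control of Networked Systems}, 2009.

\bibitem{ECC25b}
A.~van Elst, I.~Colin and S.~Cl\'emen\c{c}on.
Asynchronous gossip algorithms for rank-based statistical methods.
arXiv:2509.07543, 2025.

\bibitem{ECC25a}
A.~van Elst, I.~Colin and S.~Cl\'emen\c{c}on.
Robust distributed estimation: extending gossip algorithms to ranking and trimmed means.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2505.17836.

\end{thebibliography}

\appendix
\section*{Appendix}

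\section{Preliminary Results}

Theorem~\ref{thm:sync} uses only the first lemma below.

\begin{lemma}
\label{lma:spectral}
We have $0<c\le1/2$ and, for every centered vector $v$,
\[
\|W_1v\|\le(1-2c)\|v\|,\qquad \|W_2v\|\le(1-c)\|v\|,\qquad \E\|A_tv\|^2\le(1-c)\|v\|^2 .
\]
\end{lemma}

\begin{proof}
For centered $v$,
\[
2cm\|v\|^2\le v^\top Lv\le\sum_{i<j}(v_i-v_j)^2=n\|v\|^2\le m\|v\|^2 .
\]
So on centered vectors, the eigenvalues of $W_1$ lie in $[0,1-2c]$ and those of $W_2$ in $[1/2,1-c]$. Finally, $A_t$ is an orthogonal projection, so $\E\|A_tv\|^2=v^\top W_2v$.
\end{proof}

For $s\ge0$, let $\cG_s$ be the $\sigma$-field generated by the counts $N_1(s),\dots,N_n(s)$ and the future edges $\eps_{s+1},\eps_{s+2},\dots$. These variables determine $\gamma(u)$ for every $u>s$. The next lemma describes what remains random.

\begin{lemma}
\label{lma:symmetry}
Let $\rho=1-c/(2m)$. Then:
\begin{enumerate}
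\item[(i)] $\E[\gamma(s)\mid\cG_s]=\one/s$ for every $s\ge1$;
\item[(ii)] $\big\|\E[b(s)\mid\cG_s]\big\|_{L^2}^2\le\rho^{\lfloor s/2\rfloor}\|\bR\|^2$ for every $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Permuting $\eps_1,\dots,\eps_s$ changes neither the law of the edge sequence nor the variables that generate $\cG_s$. Hence these $s$ edges are exchangeable given $\cG_s$.

(i) The probabilities $\Prob(k\in\eps_u\mid\cG_s)$, $1\le u\le s$, are equal and sum to $N_k(s)$. So $\Prob(k\in\eps_s\mid\cG_s)=N_k(s)/s$, which proves the claim when $N_k(s)\ge1$. When $N_k(s)=0$, it holds by definition of $\gamma_k(s)$.

(ii) Consider the matrices $B_u=\frac12(S_{2u}S_{2u-1}+S_{2u-1}S_{2u})$. They are i.i.d.\ and map centered vectors to centered vectors. If $\eps_1=\{i,j\}$ and $\eps_2=\{j,l\}$ with $l\ne i$, then $[S_2S_1v]_l=v_i$ and $[S_1S_2v]_l=v_j$. Moreover, every edge shares a node with another edge, because $G$ is connected and $n\ge3$. For centered $v$, the parallelogram identity therefore gives
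\begin{equation}
\label{eq:pair}
\E\|B_1v\|^2=\|v\|^2-\frac14\,\E\|S_2S_1v-S_1S_2v\|^2\le\|v\|^2-\frac{v^\top Lv}{4m^2}\le\rho\|v\|^2 .
\end{equation}
Let $q=\lfloor s/2\rfloor$, and let $T=S_s$ if $s$ is odd and $T=I_n$ otherwise. The matrix $TB_q\cdots B_1$ is an average of $2^q$ reorderings of the product $S_s\cdots S_1$. By exchangeability,
\[
\E[b_k(s)\mid\cG_s]=\E\big[\,[TB_q\cdots B_1r_k]_k\,\big|\,\cG_s\big].
\]
By Jensen's inequality, the second moment of this variable is at most $\E\|B_q\cdots B_1r_k\|^2$. Applying \eqref{eq:pair} $q$ times bounds this by $\rho^q\|r_k\|^2$, and summing over $k$ concludes the proof.
\end{proof}

The last lemma only gives orders of magnitude. We write $\lesssim$ for an inequality that holds up to a factor depending only on $G$.

\begin{lemma}
\label{lma:size}
For $1\le s\le t$, we have $\|\gamma(s)\|_{L^4}\lesssim1/s$ and $\|w_{s,t}\|_{L^4}\lesssim s/t$.
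\end{lemma}

\begin{proof}
Let $\nu_s=1+\min_kN_k(s)$. Hoeffding's inequality \cite{Hoe63} states that a binomial variable $N$ with $s\ge1$ trials satisfies $\Prob(N\le\E N-y)\le e^{-2y^2/s}$ for $y\ge0$. Each $N_k(s)$ is binomial with mean at least $s/m$. Taking $y=s/(2m)$, we obtain
\[
\E\,\nu_s^{-4}\le\Big(1+\frac{s}{2m}\Big)^{-4}+n\,e^{-s/(2m^2)}\lesssim(s+1)^{-4},
\]
which also holds for $s=0$. The first claim follows because $0\le\gamma_k(s)\le1/\nu_{s-1}\le1$. Next, for every $k$,
\[
\sum_{u=s+1}^t\gamma_k(u)\ge\sum_{j=N_k(s)+1}^{N_k(t)}\frac1j\ge\log\frac{N_k(t)+1}{N_k(s)+1}\ge\log\frac{\nu_t}{s+1}.
\]
Averaging over $k$ and using $1-y\le e^{-y}$, we get $0\le w_{s,t}\le(s+1)/\nu_t$. This proves the second claim.
\end{proof}

\section{Convergence Proofs}

\subsection{Proof of Theorem~\ref{thm:sync} (Synchronous Setting)}
\label{app:sync}

\begin{proof}
The swaps are independent, so $\E b_k(s)=[W_1^sr_k]_k$. By Lemma~\ref{lma:spectral}, $|\E b_k(s)|\le(1-2c)^s\|r_k\|$ for every $k$, hence $\|\E b(s)\|\le(1-2c)^s\|\bR\|$. Since $a$ is centered and $W_2$ does not increase norms, \eqref{eq:sync_error} gives
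\[
\|x(t)\|\le\sum_{s=0}^{t-1}\Big((1-c)^{t-s}\|a\|+(1-2c)^s\|\bR\|\Big)\le\frac{\|a\|}{c}+\frac{\|\bR\|}{2c}.
\]
Dividing by $t$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:async} (Asynchronous Setting)}
\label{app:async}

\begin{proof}
Both $\bZ(t)$ and $\U$ are linear in $\bH$, so we may assume that $\|\bH\|=1$. The coordinates of $g(t)$ then lie in $[-1,1]$. So do those of $\bZ(t)$, since every update is a convex combination.

\medskip\noindent\emph{Disagreement.}
Projecting \eqref{eq:async} orthogonally onto the centered vectors gives $\|d(t)\|\le\|A_td(t-1)\|+2\|\gamma(t)\|$. Since $A_t$ is independent of $d(t-1)$, Lemma~\ref{lma:spectral} yields
\[
\|d(t)\|_{L^2}\le\theta\,\|d(t-1)\|_{L^2}+2\|\gamma(t)\|_{L^2},\qquad\theta=\sqrt{1-c}<1 .
\]
We iterate this from $d(0)=0$. By Lemma~\ref{lma:size} and the inequality $t\le(j+1)(t-j)$ for $0\le j<t$,
\begin{equation}
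\label{eq:disagreement}
\|d(t)\|_{L^2}\lesssim\sum_{j=0}^{t-1}\frac{\theta^j}{t-j}\le\frac1t\sum_{j\ge0}(j+1)\theta^j\lesssim\frac1{t+1}.
\end{equation}
The final bound is also true for $t=0$.

\medskip\noindent\emph{Network average.}
Fix $1\le s\le t$. Lemma~\ref{lma:size} and the Cauchy--Schwarz inequality give $\|w_{s,t}\gamma(s)\|_{L^2}\lesssim1/t$. We now take the expectation of each part of the $s$-th summand in \eqref{eq:async_error}.

First, $w_{s,t}$ is $\cG_s$-measurable and $a$ is centered. By Lemma~\ref{lma:symmetry}(i),
\[
\E\big[w_{s,t}\gamma(s)^\top a\big]=\frac{\E w_{s,t}}{s}\,\one^\top a=0 .
\]
Second, $w_{s,t}\gamma(s)$ is $\cG_{s-1}$-measurable and $\|\bR\|\le1$. By Lemma~\ref{lma:symmetry}(ii),
\[
\big|\E\big[w_{s,t}\gamma(s)^\top b(s-1)\big]\big|\le\|w_{s,t}\gamma(s)\|_{L^2}\,\big\|\E[b(s-1)\mid\cG_{s-1}]\big\|_{L^2}\lesssim\frac{\rho^{s/4}}{t}.
\]
Third, $A_s$ does not increase norms. By \eqref{eq:disagreement},
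\[
\big|\E\big[w_{s,t}\gamma(s)^\top A_sd(s-1)\big]\big|\le\|w_{s,t}\gamma(s)\|_{L^2}\,\|d(s-1)\|_{L^2}\lesssim\frac1{st}.
\]
Summing over $s$ and using \eqref{eq:disagreement} once more, we conclude that for $t\ge2$,
\[
\big\|\E\bZ(t)-\U\one\big\|\le\sqrt n\,|\E z(t)|+\|d(t)\|_{L^2}\lesssim\frac1t\sum_{s=1}^t\Big(\rho^{s/4}+\frac1s\Big)+\frac1t\lesssim\frac{\log t}{t}.\qedhere
\]
\end{proof}

\end{document}
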